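# Component averaging: A short convergence proof without eigenvalues or cluster points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Censor, Gordon and Gordon proved that their diagonally weighted projection method for linear equations, which includes component averaging (CAV), converges with unit relaxation to a minimizer of a proximity function, provided that a minimizer exists. A short self-contained proof is given here. One application of the Cauchy–Schwarz inequality shows that the corrections computed by the algorithm tend to zero. Each iterate is a fixed affine function of its own correction, so the iterates converge. The proof covers every finite real system with nonzero rows, consistent or not, every sparsity pattern oriented family of weights and every starting point. With no additional steps it gives two known strengthenings: a minimizer always exists, and the relaxation parameters may vary in $[\epsilon,2-\epsilon]$ for any fixed $0<\epsilon\leqslant 1$.

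*Keywords:* Component averaging; Diagonal weighting; Inconsistent systems; Landweber iteration; Oblique projections

## 1. Introduction and motivation

A system of linear equations $Ax=b$ asks for a point common to the hyperplanes

$$H_i\triangleq\{x\in\mathbb{R}^n \mid \langle a^i,x\rangle=b_i\},\qquad i=1,2,\ldots,m, \tag{1.1}$$

where $a^i=(a^i_j)\neq 0$ is the $i$th row of $A$. With measured data such a point often does not exist, and an iterative method should then converge to a best compromise. Cimmino's method [5] does so by averaging the orthogonal projections of the current iterate onto all the hyperplanes.

The component averaging (CAV) method of Censor, Gordon and Gordon [4] adapts this averaging to the sparsity of $A$ by giving each equation a separate weight in each coordinate. Their main result [4, Theorem 4.1] concerns all weights of the kind recalled in Definition 2.1 below. It states that, with unit relaxation, the iterates converge to a minimizer of a proximity function $F$ whenever $F$ has one. The proof, adapted from work of Byrne and Censor (see [2]), uses four lemmas to reach Fejér-monotonicity and then examines cluster points.

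Several other analyses followed. Censor and Elfving [3] treated block-iterative versions and linear inequalities. Jiang and Wang [6] and Byrne [1] viewed the method as a weighted Landweber iteration [8], and Yan [12] gave proofs through Bregman iteration and dual gradient descent. The Landweber approach is the simplest earlier one known to us. It bounds the largest eigenvalue of a weighted normal matrix by 1 and invokes the convergence theorem for Landweber's iteration, which is usually proved by diagonalization. It already allows relaxation parameters in $[\epsilon,2-\epsilon]$ and needs no existence assumption; see [9, Section 1.2] for a summary.

Both the original proof and the spectral one choose a minimizer and follow the error relative to it. To see why this can be avoided, write the iterative step as

$$x^{k+1}=x^k+\lambda_k\,p(x^k), \tag{1.2}$$

and call $p(x)$ the *correction* at $x$. The decrease of $F$ readily gives $p(x^k)\to0$. For a general iteration this would fall well short of convergence. Here, however, the iterate can be recovered from its correction: there is a linear map $L$, independent of $k$, such that

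$$x^k=x^0+L\big(p(x^0)-p(x^k)\big). \tag{1.3}$$

It only remains to let $k\to\infty$.

Our contribution is this shortened proof. The conclusion is known, and the ingredients have the following precedents. The Cauchy–Schwarz estimate in Lemma 4.1 is the one behind the eigenvalue bounds in [1,3,6]. The decrease of $F$, for unit relaxation, is [4, Lemma 4.2]. Passing from a decreasing quadratic function to vanishing residuals, and from these to convergence, is a classical idea for positive definite systems; see Ostrowski [10], and Keller [7] for the semidefinite theory. The closest statement to (1.3) that we know is in Thao [11, Section 3.5], where the error is bounded by the residual of the normal equations under a closed-range assumption. That bound serves there to discuss rates, while convergence of the Landweber iteration is derived from a Krasnoselskii–Mann theorem.

Sections 2 and 3 recall the definitions from [4] and put them in explicit form. Section 4 contains the proof, which uses no result from the references. Section 5 compares it with the earlier proofs.

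## 2. Sparsity oriented weights and generalized oblique projections

**Definition 2.1** ([4, Definition 3.1]). Let $G_i=\operatorname{diag}(g_{i1},\ldots,g_{in})$ for $i=1,2,\ldots,m$. These matrices form a *sparsity pattern oriented* (SPO) family for $A$ if, for all $i$ and $j$,

$$g_{ij}\geqslant0,\qquad \sum_{l=1}^m g_{lj}=1,\qquad g_{ij}=0\iff a^i_j=0. \tag{2.1}$$

Fix such a family and put

$$r_i(x)\triangleq b_i-\langle a^i,x\rangle,\qquad d_i\triangleq\sum_{j:\,g_{ij}\neq0}\frac{(a^i_j)^2}{g_{ij}}. \tag{2.2}$$

Each $d_i$ is positive because $a^i\ne0$.

**Definition 2.2** ([4, Definition 2.1]). The *generalized oblique projection* $P_i$ onto $H_i$, with respect to $G_i$, has the components

$$(P_i(x))_j\triangleq\begin{cases}x_j+\dfrac{r_i(x)}{d_i}\cdot\dfrac{a^i_j}{g_{ij}}&\text{if } g_{ij}\neq0,\\[2mm] x_j&\text{if } g_{ij}=0.\end{cases} \tag{2.3}$$

## 3. The diagonal weighting algorithm and its proximity function

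The correction and the proximity function are

$$p(x)\triangleq\sum_{i=1}^m G_i\big(P_i(x)-x\big)=\sum_{i=1}^m\frac{r_i(x)}{d_i}\,a^i, \tag{3.1}$$

$$F(x)\triangleq\sum_{i=1}^m\big\langle P_i(x)-x,\;G_i(P_i(x)-x)\big\rangle=\sum_{i=1}^m\frac{r_i(x)^2}{d_i}. \tag{3.2}$$

The defining expressions are those of [4, Eqs. (3.2) and (4.2)]. The explicit ones follow by substituting (2.3) and recalling that $a^i_j=0$ whenever $g_{ij}=0$.

**Algorithm 3.1** (*Diagonal weighting* [4, Algorithm 3.1]).

*Initialization:* Choose any $x^0\in\mathbb{R}^n$.

*Iterative step:* With a relaxation parameter $\lambda_k$, set $x^{k+1}=x^k+\lambda_k\,p(x^k)$.

CAV is the case in which $g_{ij}=1/s_j$ for $a^i_j\neq0$, where $s_j$ counts the nonzero entries in column $j$ of $A$.

## 4. Convergence analysis of the algorithm

We need two short lemmas. In the first, the upper bound will make the corrections vanish, and the lower bound will identify the limit as a minimizer.

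**Lemma 4.1.** *If the rows of $A$ are nonzero and $\{G_i\}_{i=1}^m$ is SPO for $A$, then for all $x,h\in\mathbb{R}^n$*

$$0\leqslant F(x+h)-F(x)+2\langle p(x),h\rangle\leqslant\|h\|_2^2. \tag{4.1}$$

**Proof.** Since $r_i(x+h)=r_i(x)-\langle a^i,h\rangle$, expanding the squares in (3.2) shows that the middle expression equals $\sum_i\langle a^i,h\rangle^2/d_i$, which is nonnegative. By the Cauchy–Schwarz inequality,

$$\langle a^i,h\rangle^2=\Bigg(\sum_{j:\,g_{ij}\neq0}\frac{a^i_j}{\sqrt{g_{ij}}}\cdot\sqrt{g_{ij}}\,h_j\Bigg)^{2}\leqslant d_i\sum_{j=1}^n g_{ij}h_j^2. \tag{4.2}$$

Divide by $d_i$, sum over $i$, and use $\sum_i g_{ij}=1$. □

Let $V$ be the span of $a^1,\ldots,a^m$. By (3.1), all values of $p$ lie in $V$.

**Lemma 4.2.** *Under the same assumptions, there is a linear map $L:V\to V$ such that*

$$h=L\big(p(x)-p(x+h)\big)\qquad\text{for all } x\in\mathbb{R}^n,\ h\in V. \tag{4.3}$$

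**Proof.** By (3.1), $p(x)-p(x+h)=Mh$, where $Mh\triangleq\sum_i\langle a^i,h\rangle\,a^i/d_i$. If $h\in V$ and $Mh=0$, then $\sum_i\langle a^i,h\rangle^2/d_i=\langle Mh,h\rangle=0$. Thus $h$ is orthogonal to every $a^i$, hence to itself, and $h=0$. So $M$ maps the finite-dimensional space $V$ injectively into itself, and we take $L$ to be its inverse on $V$. □

The convergence theorem follows. Its case $\epsilon=1$, in which $\lambda_k=1$ for all $k$, contains [4, Theorem 4.1].

**Theorem 4.1.** *Let $A$ be a real $m\times n$ matrix with nonzero rows, let $b\in\mathbb{R}^m$, and let $\{G_i\}_{i=1}^m$ be SPO for $A$. If $\epsilon\leqslant\lambda_k\leqslant2-\epsilon$ for some $\epsilon>0$ and all $k\geqslant0$, then every sequence $\{x^k\}_{k\geqslant0}$ produced by Algorithm 3.1 converges, and its limit minimizes $F$ over $\mathbb{R}^n$.*

**Proof.** The upper bound in (4.1), with $x=x^k$ and $h=\lambda_kp(x^k)$, gives

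$$F(x^k)-F(x^{k+1})\geqslant\lambda_k(2-\lambda_k)\|p(x^k)\|_2^2\geqslant\epsilon^2\|p(x^k)\|_2^2. \tag{4.4}$$

Since $F\geqslant0$, summing gives $\epsilon^2\sum_k\|p(x^k)\|_2^2\leqslant F(x^0)$, so $p(x^k)\to0$.

Every step lies in $V$, so (4.3) applies with $x=x^0$ and $h=x^k-x^0$. As $L$ is linear, and hence continuous,

$$x^k=x^0+L\big(p(x^0)-p(x^k)\big)\;\longrightarrow\;x^*\triangleq x^0+L\,p(x^0). \tag{4.5}$$

Finally, $p(x^*)=\lim_k p(x^k)=0$, and the lower bound in (4.1) becomes $F(x^*+h)\geqslant F(x^*)$ for all $h\in\mathbb{R}^n$. □

**Remark 4.1.** The known description of $x^*$ as the minimizer nearest to $x^0$ also follows. For any minimizer $z$, the expansion in the proof of Lemma 4.1 gives $\sum_i\langle a^i,z-x^*\rangle^2/d_i=F(z)-F(x^*)=0$. Thus $z-x^*$ is orthogonal to $V$, which contains $x^*-x^0$. Hence $\|z-x^0\|_2^2=\|z-x^*\|_2^2+\|x^*-x^0\|_2^2$.

## 5. Comparison with earlier proofs

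### 5.1. The original proof

The first two lemmas of [4] show that the steps tend to zero, and most of the work there comes afterwards. It consists of a Pythagorean inequality for seminorm projections, a convexity estimate leading to Fejér-monotonicity, the extraction of a cluster point, a proof that this point is a minimizer, and a return to the whole sequence. Lemma 4.2 and the last two steps in the proof of Theorem 4.1 replace all of this.

### 5.2. Proofs through the Landweber iteration

These proofs share (3.1), (3.2) and (4.2) with ours. Quoting Landweber's convergence theorem at that point ends the argument quickly, but leaves the passage to the limit inside the quoted theorem. Written out, the spectral proof continues as follows.

1. Obtain a minimizer $z$ and show that it satisfies the normal equations.
2. Derive the error recursion $x^{k+1}-z=(I-\lambda_kM)(x^k-z)$.
3. Diagonalize $M$ by the spectral theorem, and use (4.2) to place its eigenvalues in $[0,1]$.
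4. Show that the error components for positive eigenvalues tend to zero, while the others stay constant.
5. Check that adding the surviving components to $z$ gives another minimizer.

The proof in Section 4 needs no reference point $z$, no error recursion and no decomposition of the error. Their place is taken by the telescoping inequality (4.4). The spectral theorem is replaced by the much more elementary fact that an injective linear map of a finite-dimensional space into itself is invertible. For a reader who takes the spectral theorem for granted, the saving in length is modest, and the main gain is in what the proof depends on.

Diagonalization can also be avoided by a fixed point theorem for nonexpansive maps, as in [11, Section 4.1], or by a contraction estimate on $V$. The first option again quotes a convergence theorem. The second needs the injectivity in Lemma 4.2, and must then turn it into a uniform bound below 1 for the norms of $I-\lambda_kM$ on $V$. In (4.5), injectivity alone is enough. Table 1 lists the main differences.

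**Table 1.** What the proofs use

| Ingredient | Original proof [4] | Spectral proof | Section 4 |
|---|---|---|---|
| Minimizer chosen in advance | Yes | Yes | No |
| Control of the error $x^k-z$ | Fejér-monotonicity | Eigenvector expansion | None |
| Decrease of $F$ | Yes | No | Yes |
| Subsequences | Yes | No | No |
| Main background theorem | Bolzano–Weierstrass | Spectral theorem | Rank–nullity |

## 6. Conclusions

For a finite linear system with nonzero rows, SPO weights and relaxation parameters in $[\epsilon,2-\epsilon]$, the convergence of diagonal weighting, and of CAV in particular, follows from two facts. The corrections are square-summable, and on $x^0+V$ a point is an affine function of its correction. A minimizer of the proximity function is produced by the argument, so its existence need not be assumed.

The second fact relies on linearity and finite dimension. The proof therefore does not replace the Fejér-type analyses of projection methods for inequalities or general convex sets, such as those in [2,3].
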